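# Optimal Subsampling of Jointly Independent Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model-free subsampling looks for a small part of a large data set that reproduces its empirical distribution. The generalized empirical $F$-discrepancy (GEFD) is a criterion for this purpose, and for jointly independent data it is known to approximate the discrepancy used for uniform designs. In this paper, we ask how small the GEFD of such data can be. Suppose that the $N$ observations have boundedly many repeats and that their coordinates take $N_1\ge\dots\ge N_s$ values. For every $n$ up to a fixed fraction of $N$, we prove that the best subsample of size $n$ has GEFD of exact order
$$n^{-1}\prod_{j=2}^s\big[\log(2\min\{N_j,n,N/n\})\big]^{1/2}.$$
Thus the GEFD can fall below Roth's lower bound for uniform designs, and for a fixed sampling fraction the logarithm disappears. The order is attained by explicit rules, and a repair procedure handles unequal level frequencies. As by-products, we obtain balanced subsets of $\mathbb Z^s$ of every density, and declustering schemes for any number of disks in any dimension.

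## 1 Introduction

Many data sets are too large to be used in full when a model is fitted, and the model is often unknown when the data have to be reduced. It is then natural to keep a subsample whose empirical distribution is as close as possible to that of the whole data.

Let $\mathcal X$ consist of $N$ observations in $\mathbb R^s$, from which a subsample $\mathcal P$ of size $n$ is to be chosen. Zhang et al. [22] measured the quality of $\mathcal P$ by the generalized empirical $F$-discrepancy (GEFD). Their first theorem concerns jointly independent data with boundedly many repeats. It states that the squared GEFD differs by $O(1/N_s)$ from the squared generalized $\ell_2$-discrepancy of the rank-transformed subsample, where $N_s$ is the smallest number of distinct values in a coordinate. This led them to choose $\mathcal P$ by mapping a uniform design into the data. Qu et al. [15] also bounded the GEFD through the discrepancy of a design.

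By the work of Roth [17, 18], the best $n$-run designs have discrepancy of order $n^{-1}(\log n)^{(s-1)/2}$. However, $1/N_s$ exceeds the square of this quantity unless every coordinate takes nearly $n^2$ values or more. The approximation therefore leaves a basic question open: *how small can the GEFD of jointly independent data be?*

Such data form a full factorial with repeats. So the task is to choose a prescribed fraction $\alpha=n/N$ of a grid such that each box receives nearly its share. Brandolini et al. [5] showed that Roth's lower bound survives when the corners of the boxes are restricted to a fine enough grid. Nagel [13] studied Latin hypercubes in a grid, with Lebesgue measure as the reference.

The closest result is due to Doerr et al. [8] and concerns declustering, the allocation of gridded data to $L$ disks. They split any grid into $L$ classes with errors $O(\log^{s-1}L)$ on all boxes, provided that $s-1$ is at most the smallest prime power in the factorization of $L$. They also proved a lower bound of order $(\log L)^{(s-1)/2}$ for the largest error.

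Periodic constructions of this kind depend on the arithmetic of $\alpha$. For an irrational density, even the existence of a set with bounded errors was a question of Berthé and Tijdeman [3], which Bhattacharya [4] answered in the plane. For arbitrary data, Nikolov's coloring theorem [14] gives errors $O(\log^{s-1/2}n)$ on all boxes [1]. The coloring bound is now known to be sharp [10, 20, 21].

We determine the minimum GEFD up to constants under the hypotheses of Zhang et al., with no arithmetic condition on $n$ or on the numbers of levels. The lower bound adapts Roth's method. The main contribution is a construction that matches it for every sampling fraction. This construction also removes the restriction on $L$ in [8], and gives a quantitative form of Bhattacharya's theorem in all dimensions.

Section 2 expresses the GEFD through counting errors on a grid, and Section 3 states its minimum order. Section 4 develops the subsampling algorithm. Section 5 treats many repeats with unequal frequencies, and Section 6 concludes. The proofs are collected in Appendix A.

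## 2 Generalized Empirical $F$-Discrepancy on a Grid

Fix $s\ge2$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$, and on $c_1$ where it appears.

Let $F_{\mathcal X}$ and $F_{\mathcal P}$ be the empirical distribution functions, let $F_j$ be the $j$th marginal of $F_{\mathcal X}$, and put $T(\boldsymbol x)=(F_1(x_1),\dots,F_s(x_s))$. Let $\mathbb K(\boldsymbol u,\boldsymbol v)=\prod_jK(u_j,v_j)$, where $K$ is the centered, wrap-around or mixture kernel:
$$\begin{aligned}
K^{\rm C}(u,v)&=1+\tfrac12|u-\tfrac12|+\tfrac12|v-\tfrac12|-\tfrac12|u-v|,\\
K^{\rm W}(u,v)&=\tfrac32-|u-v|+|u-v|^2,\\
K^{\rm M}(u,v)&=\tfrac{15}8-\tfrac14|u-\tfrac12|-\tfrac14|v-\tfrac12|-\tfrac34|u-v|+\tfrac12|u-v|^2.
\end{aligned}$$

**Definition 1.** The squared GEFD [22] is
$$D^2(\mathcal P;\mathcal X,\mathbb K)=\iint\mathbb K(T(\boldsymbol x),T(\boldsymbol z))\,{\rm d}(F_{\mathcal X}-F_{\mathcal P})(\boldsymbol x)\,{\rm d}(F_{\mathcal X}-F_{\mathcal P})(\boldsymbol z).$$
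We write $D_n^*$ for the minimum GEFD over all choices of $n$ of the $N$ observations.

Suppose that coordinate $j$ takes $N_j$ values, called levels, with $N_1\ge\dots\ge N_s\ge2$. Write $[M]=\{0,\dots,M-1\}$ and number the levels increasingly. Each observation then lies in a cell $x$ of the grid $\prod_j[N_j]$. Let $m(x)$ be the number of observations in that cell, with minimum $m_*$ and maximum $m^*$. Let $w_j(a)$ be the relative frequency of level $a$ in coordinate $j$.

The data are *jointly independent* if
$$F_{\mathcal X}(\boldsymbol x)=\prod_{j=1}^sF_j(x_j)\quad\text{for all }\boldsymbol x.\tag{1}$$
In this case $m(x)=N\prod_jw_j(x_j)$. Scale each $w_j$ to an integer vector $m_j$ with greatest common divisor one. The products $\prod_jm_j(x_j)$ also have greatest common divisor one, so $m$ is an integer multiple of them. Absorbing this integer into $m_1$ gives $m(x)=\prod_jm_j(x_j)$.

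We can therefore *break ties* by replacing level $a$ with $m_j(a)$ consecutive levels. The observations become the cells of a grid $\prod_j[M_j]$, where $N=\prod_jM_j$ and $N_j\le M_j\le m^*N_j$.

For an array $A$, let $A(R)$ be its sum over a box $R$. Let $\overline A(x)=\sum_{y<x}A(y)$, where $y<x$ is meant in every coordinate. The inverse operation is the mixed forward difference $\partial$.

A subsample corresponds to an integer array with $0\le A\le m$, and we call such arrays *admissible*. Put
$$\alpha=n/N,\qquad p=\alpha m,\qquad \Delta=\overline{A-p}.$$
A *Haar array* is a product $h(x)=\prod_jh_j(x_j)$. Here $h_j$ equals $-1$ on the lower half and $+1$ on the upper half of a dyadic interval in $[N_j]$ of length at least two, and vanishes elsewhere.

**Lemma 1.** *There is a probability distribution $\pi$ on $\prod_j\{0,\dots,N_j\}$, depending only on $\mathcal X$, such that every subsample of size $n$ satisfies*
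$$\prod_j\min_aw_j(a)\cdot\sum_h\frac{\langle\Delta,h\rangle^2}{\langle h,h\rangle}\ \lesssim\ n^2D^2(\mathcal P;\mathcal X,\mathbb K)\ \lesssim\ \sum_x\pi(x)\Delta(x)^2,$$
*where $h$ runs over the Haar arrays. If a random admissible array, with any total, satisfies $\mathbb E\Delta(x)^2\le\Psi$ for all $x$, then $D_n^*\lesssim\sqrt\Psi/n$.*

Without admissibility, bounded errors are easy to obtain. The *cumulative rounding* $A^*=\partial\lfloor\overline p\rfloor$ satisfies
$$\big|\overline{A^*-p}\big|<1,\qquad |A^*-p|<2^{s-1}.\tag{2}$$
This is systematic sampling in one dimension, and essentially the Sigma-Delta quantizer of Lyu and Wang [12] in two.

A toy example shows its defect. For the $6\times6$ factorial and $n=18$, the array $A^*$ is a checkerboard. For $n=6$, however,
$$A^*(2,2)=\lfloor9/6\rfloor-2\lfloor6/6\rfloor+\lfloor4/6\rfloor=-1,$$
so $A^*$ is not a subsample.

## 3 Order of the Minimum GEFD

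Our main result has the same assumptions on the data as Theorem 1 of [22].

**Theorem 1.** *Let $\mathcal X$ satisfy (1), and suppose that no point occurs more than $c_1$ times. For each of the three kernels and every $1\le n\le N/(2c_1)$,*
$$D_n^*\asymp\frac1n\prod_{j=2}^s\Big[\log\big(2\min\{N_j,\ n,\ N/n\}\big)\Big]^{1/2}.$$
*The upper bound holds for all $n\le N/2$.*

The lower bound needs some restriction on $n$. If each point occurs twice, a half sample can have GEFD zero.

Without repeats, all sizes are covered, because passing to the complementary subsample only changes the sign of $\Delta$.

**Corollary 1.** *Let $\mathcal X$ be the $q^s$ full factorial, let $1\le n<N$, and put $n'=\min\{n,N-n\}$. Then*
$$D_n^*\asymp n^{-1}\big[\log(2\min\{n',N/n'\})\big]^{(s-1)/2}.$$

For example, $n\approx\sqrt N$ gives the order of the best uniform designs. The choice $n\approx N/\log N$ gives $n^{-1}(\log\log n)^{(s-1)/2}$, and $n=\lfloor N/\sqrt5\rfloor$ gives $n^{-1}$. In general, Theorem 1 gives the order of uniform designs exactly when both $N_s$ and $N/n$ are at least a fixed power of $n$.

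The lower bound holds without independence and for any number of repeats, provided that the cell frequencies are comparable.

**Theorem 2.** *Suppose that $m^*\le c_1m_*$ and $1\le n\le N/(2m^*)$. With $G=\prod_jN_j$,*
$$(nD_n^*)^2\gtrsim\prod_{j=2}^s\log\big(2\min\{N_j,n,G/n\}\big).$$

## 4 Dithered Subsampling

We work on the grid $\prod_j[M_j]$ obtained by breaking ties. Regard the first coordinate $t$ as time, and $y=(y_2,\dots,y_s)$ as the label of a line. A subsample is described by the number $C_t(y)$ of cells chosen on line $y$ before time $t$. Put $d=s-1$, and let $b$ be the least prime with $b\ge s$.

Let $H=\prod_{j=2}^s[b^{q_j}]$. An *elementary box* of $H$ is a product of intervals of the form $\{ab^r,\dots,(a+1)b^r-1\}$. Call $\rho:H\to[0,1)$ a *dither array* if, on each elementary box $J$, it takes exactly one value in each interval $[a/|J|,(a+1)/|J|)$. Such threshold arrays go back to Bayer [2].

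For every $Q$, Faure [9] constructed $b^Q$ points in $[0,1)^s$ with exactly one point in each $b$-adic box of volume $b^{-Q}$. Take $Q=\sum_jq_j$, and identify $H$ with a partition of the last $d$ coordinates. Exactly one point lies above each $u\in H$, and its first coordinate defines a dither array $\rho_0(u)$.

As in Chen [6], we randomize by a digit shift. Set $\rho(u)=\rho_0(u\oplus\xi)$, where $\xi$ is uniform on $H$ and $\oplus$ is digitwise addition modulo $b$. Shifts permute the elementary boxes, so $\rho$ is again a dither array.

**Lemma 2.** *For a box $J\subseteq H$ and $\tau\in[0,1]$, put $\delta(J,\tau)=\#\{u\in J:\rho(u)<\tau\}-\tau|J|$. Then*
$$|\delta(J,\tau)|\lesssim\prod_{j=2}^s(1+q_j),\qquad \mathbb E\,\delta(J,\tau)^2\lesssim\prod_{j=2}^s\big(1+\min\{q_j,\log(1+\tau|H|)\}\big).$$

For small subsamples it is enough to take $q_j=\lceil\log_bM_j\rceil$ and use the plain rule
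$$C_t(y)=\lfloor\alpha t\rfloor+\mathbf 1\{\rho(y)<\{\alpha t\}\},$$
where $\{\alpha t\}$ is the fractional part. Its increments are $0$ or $1$. Its cumulative errors have the form $\delta(J,\{\alpha t\})$, with $\{\alpha t\}|H|\le b^dn$. Hence
$$\mathbb E\Delta(x)^2\lesssim\prod_{j=2}^s\log(2\min\{M_j,n\}).\tag{3}$$

To replace $n$ by $1/\alpha$ in (3), we repeat a small dither array periodically. A period $b^k$ divides the lines evenly into $b^k$ classes. Rounding $\alpha t$ to a multiple of $b^{-k}$ would cause the same error in every period, so we fill two of the classes only partially. The next lemma provides the partial fillings.

**Lemma 3.** *For $\gamma\in[1/4,3/4]$ there are arrays $f_{\gamma,\theta}:\mathbb N_0^d\to\{0,1\}$, $\theta\in[0,1)$, with the following property. For each $z\in\mathbb N_0^d$,*
$$\theta\longmapsto\overline{f_{\gamma,\theta}-\gamma}\,(z)$$
*is a right-continuous step function with integral zero. Its absolute value and its number of jumps are $\lesssim1$.*

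An explicit formula is given in (5). Algorithm 1 takes the class of a line from the leading digits of $\rho$, and the parameter $\theta$ from the remaining digits. Since both come from one dither array, the errors of the partial fillings cancel without the loss of a further logarithm.

---

**Algorithm 1** Dithered Subsampling

**Input:** A fraction $0<\alpha\le1/2$ and a grid $\prod_j[M_j]$.

1. Let $k$ be the least integer with $\alpha b^k\ge3$. Put $q_j=\min\{k,\lceil\log_bM_j\rceil\}$ for $j\ge2$, and draw $\rho$.
2. For each line $y$, write $y_j=b^{q_j}z_j+u_j$ with $u\in H$. Write $b^k\rho(u)=\lambda+\theta$ with $\lambda\in[b^k]$ and $\theta\in[0,1)$.
3. For $t\ge1$, write $\alpha tb^k=a_t+2\gamma_t$ with $a_t\in\mathbb Z$ and $\gamma_t\in[1/4,3/4)$. With congruences taken modulo $b^k$, put $C_0(y)=0$ and
$$C_t(y)=\#\{l\in[a_t]:l\equiv\lambda\}+\mathbf 1\{\lambda\equiv a_t\text{ or }a_t+1\}\,f_{\gamma_t,\theta}(z).\tag{4}$$

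**Output:** The array $A(t,y)=C_{t+1}(y)-C_t(y)$.

---

Once $\xi$ is drawn, each cell is decided from its own coordinates, so the cells can be processed in parallel.

**Theorem 3.** *Let $0<\alpha\le1/2$ be real, and allow $M_j=\infty$. The output of Algorithm 1 takes values in $\{0,1\}$. For every box $R$ of the grid,*
$$\big|A(R)-\alpha|R|\big|\lesssim\Pi,\qquad\mathbb E\big(A(R)-\alpha|R|\big)^2\lesssim\Pi,\qquad\text{where }\ \Pi=\prod_{j=2}^s\log(2\min\{M_j,1/\alpha\}).$$

**Corollary 2.**

*(i) For every $0<\alpha\le1/2$, some subset of $\mathbb Z^s$ meets every box $R$ in $\alpha|R|+O(\log^{s-1}(1/\alpha))$ points. For $s=2$ this order is optimal.*

*(ii) For every integer $L\ge2$, any $s$-dimensional grid can be partitioned into $L$ classes, each satisfying the bounds of Theorem 3 with $\alpha=1/L$.*

## 5 Repair Procedure for Unequal Frequencies

Large data sets with discrete variables contain many repeats, and their levels are not equally frequent. The relevant quantity is then $\alpha m_*$, the share of the subsample that is due to the rarest cell.

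**Theorem 4.** *Suppose that $m_*\ge1$ and $n\le N/2$, and put $\ell=\log(2+N/(nm_*))$.*

*(i) If (1) holds, then $D_n^*\lesssim\ell^{(s-1)/2}/n$.*

*(ii) If $m_*\ge10\cdot12^s$, then $D_n^*\lesssim\ell^{s-1/2}/n$ without any independence assumption.*

Combining part (i) with (3) and Theorem 2 gives another exact order.

**Corollary 3.** *Let $\mathcal X$ satisfy (1), with $q$ levels in each coordinate and $m^*\le c_1m_*$. For $1\le n\le q^s/(2c_1)$, however large $N$ is,*
$$D_n^*\asymp n^{-1}\big[\log(2\min\{n,q^s/n\})\big]^{(s-1)/2}.$$

Unequal frequencies destroy the periodicity used in Algorithm 1. Instead, we start from a sample that is good inside each block of a partition. We then correct its line sums in each block to those of $A^*$, which stops the errors from accumulating. The starting sample comes from the following point set.

**Lemma 4.** *Let $0<\eta\le1$, and let $B\ge b$ be a power of $b$. There is a random set $\Lambda\subset\mathbb R^s$ with at most two points in each half-open unit cube with integer corners. For every half-open box $R$ with sides at most $2B$, the error $Y=\#(\Lambda\cap R)-\eta\operatorname{vol}R$ satisfies $|Y|\lesssim\log^{d}B$ and $\mathbb EY^2\lesssim\log^{d}B$.*

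Represent the grid by a product of partitions into half-open intervals with lengths in $[1,2]$. For $g\in\mathbb R^s$, let $\mathbf 1_g$ be the indicator of the cell containing $g$, or zero if there is none. For $g\in\Lambda$ and a nonempty set $S$ of coordinates, the corresponding *move* is the array
$$\sum_{e\in\{0,1\}^s,\ e_j=0\text{ for }j\in S}(-1)^{|e|}\,\mathbf 1_{g+e},$$
where $|e|$ is the sum of the entries. These arrays resemble the basic moves on contingency tables [7]. We reserve room for them in advance, as in the absorption method [16].

---

**Algorithm 2** Subsampling with Repair

**Input:** A grid as above and a target $p(x)=\beta\operatorname{vol}(x)+p'(x)$, with $0<\beta<2^s$ and $p'\ge0$.

1. Put $\eta=4^{-s}\beta$. Let $B$ be the least power of $b$ above $c_2\eta^{-2}$, where $c_2$ is a large constant depending on $s$. Cut the grid into blocks with $B$ cells per side. If necessary, pad its upper ends with unit intervals, on which $p'=0$.
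2. Draw $\Lambda$, and put $A_0=2^s\sum_{g\in\Lambda}\sum_{e\in\{0,1\}^s}\mathbf 1_{g+e}$.
3. Round each entry of $p'$ up or down to obtain $A_1$, with errors $O(\log^{s-1/2}B)$ on the boxes inside each block.
4. Add or subtract moves, each at most once, until $A=A_0+A_1+W$ has the same line sums as $A^*$ in every block. Here $W$ is the signed sum of the moves used.

**Output:** The restriction of $A$ to the original grid.

---

Step 3 uses two known results. Any $M\ge2$ points in $\mathbb R^s$ have a $\pm1$ coloring whose sums over all boxes are $O(\log^{s-1/2}M)$ [14]. If every subset of a finite set has a coloring with box sums at most $\Theta$, then any weights in $[0,1]$ can be rounded with box errors at most $\Theta$ [11]. When $p'=0$ we take $A_1=0$. The order of the moves in Step 4 is given in the proof of Theorem 4.

## 6 Conclusion

We have determined the minimum GEFD of jointly independent data with boundedly many repeats. It is limited by the numbers of levels and by the sampling fraction as well as by the subsample size, and it can be of smaller order than the discrepancy of any uniform design. The same order holds with arbitrarily many repeats when the frequencies are comparable and the numbers of levels are equal.

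Our constants grow quickly with $s$, and we make no claim about performance at moderate sizes. The exact order for arbitrary level frequencies remains open, as does the best exponent in Theorem 4(ii).

## Appendix A

***Proof of Lemma 1.*** Let $\omega$ be a finitely supported signed measure on $[0,1]$. Put $\Omega(t)=\omega([0,t])$, $\mu=\Omega(1)$ and $Q=\iint K\,{\rm d}\omega\,{\rm d}\omega$. Let Var denote variance for $t$ uniform on $[0,1]$. Evaluating the associated bilinear forms on pairs of point masses gives
$$\begin{aligned}
Q^{\rm C}&=\mu^2+\int_0^1\big(\Omega(t)-\mu\mathbf 1\{t\ge\tfrac12\}\big)^2{\rm d}t,\\
Q^{\rm W}&=\tfrac43\mu^2+2\operatorname{Var}\big(\Omega(t)-\mu t\big),\\
Q^{\rm M}&=\tfrac12Q^{\rm W}+\tfrac58\mu^2+\tfrac12\int_0^1\big(\Omega(t)-\mu\mathbf 1\{t<\tfrac12\}\big)^2{\rm d}t.
\end{aligned}$$
In each case the triangle inequality yields $\operatorname{Var}\Omega\lesssim Q\lesssim\mu^2+\int\Omega^2$.

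Now place a vector $\omega\in\mathbb R^{N_j}$ at the transformed levels of coordinate $j$. For each $a\in[N_j]$, the function $\Omega$ equals $\overline\omega(a)$ on an interval of length $w_j(a)$. Also $\mu=\overline\omega(N_j)$. Hence
$$Q\lesssim\sum_a\pi_j(a)\overline\omega(a)^2,\qquad \pi_j=\tfrac12\big(w_j(0),\dots,w_j(N_j-1),1\big).$$
The vectors $h_j$ are orthogonal to each other and to constants. So Bessel's inequality gives
$$\operatorname{Var}\Omega\ge\min_aw_j(a)\sum_{h_j}\frac{\langle\overline\omega,h_j\rangle^2}{\langle h_j,h_j\rangle}.$$
Inequalities between nonnegative definite forms are preserved by tensor products. Applying the product inequalities to $A-p$ proves the first claim, with $\pi=\bigotimes_j\pi_j$.

An admissible array has total $n+\Delta(N_1,\dots,N_s)$. Add or delete observations until the total is $n$. This changes each $\Delta(x)$ by at most $|\Delta(N_1,\dots,N_s)|$, so afterwards $\mathbb E\Delta(x)^2\le4\Psi$. The second claim follows. ∎

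***Proof of Theorem 2.*** We follow Roth [17]. Put $\beta=\alpha m_*$. The assumptions give
$$\beta\le p\le\tfrac12,\qquad \beta\ge n/(c_1G),\qquad w_j(a)\ge1/(c_1N_j).$$

Let $k_j=\lfloor\log_2N_j\rfloor-1$. For an integer vector $r$ with $0\le r_j\le k_j$, consider the Haar arrays whose supports have sides $2^{r_j+1}$. There are at least $4^{-s}2^{-|r|}G$ of them, and their supports are disjoint. Each has $\langle h,h\rangle=2^{|r|+s}$ and
$$\langle\Delta,h\rangle=\sum_y(A-p)(y)\,\sigma_h(y),\qquad\sigma_h(y)=\sum_{x>y}h(x).$$
The function $\sigma_h$ is nonnegative, vanishes outside the support of $h$, and has sum $4^{|r|}$.

Put $k=\lfloor\log_2(G/(2\cdot4^sn))\rfloor$. If $k<0$, then $\beta\gtrsim1$ and the right side of the theorem is bounded. Take $r=0$. Each $\langle\Delta,h\rangle$ is then a single entry of $A-p$, which has absolute value at least $\beta$. Lemma 1 gives $(nD_n^*)^2\gtrsim1$, as required.

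Let $k\ge0$ and $|r|=k$. There are at least $2n$ supports, so at least half of them contain no selected point. For these, $|\langle\Delta,h\rangle|\ge\beta4^k$. Thus each such $r$ contributes at least a constant times
$$G^{-1}\cdot2^{-k}G\cdot\beta^2\,16^k\,2^{-k}=(\beta2^k)^2\gtrsim1$$
to the left side in Lemma 1.

It remains to count the vectors $r$. Put $k'=\sum_jk_j-k$, so that $k'\ge1+\log_2n$, and let $\kappa=\min\{k,k'\}$. By the symmetry $r_j\mapsto k_j-r_j$, we may count the vectors with $|r|=\kappa$. At least one exists.

If $\kappa\ge2s^2$, put $\lambda=\kappa/\sum_jk_j\le1/2$. For $j\ge2$ choose any integers with
$$0\le r_j-\lceil\lambda k_j\rceil\le\min\{k_j,\kappa\}/(2s^2).$$
Then $r_j\le k_j$. Since $\lambda k_1\ge\kappa/s$, the integer $r_1=\kappa-\sum_{j\ge2}r_j$ satisfies
$$0\le\kappa/s-s-\kappa/(2s)\le r_1\le k_1.$$
In all cases the count is therefore $\gtrsim\prod_{j\ge2}(1+\min\{k_j,k,k'\})$, which proves the theorem. ∎

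***Proof of Lemma 2.*** By inclusion and exclusion, assume that $J=\prod_jJ_j$ with initial intervals $J_j$. In one coordinate, let $P_r$ average over the integers that share their $r$ leading digits, and put $P_{-1}=0$. Then
$$\mathbf 1_J=\sum_{0\le r_j\le q_j}\phi_r,\qquad\phi_r=\bigotimes_j(P_{r_j}-P_{r_j-1})\mathbf 1_{J_j}.$$
At each scale, $\mathbf 1_{J_j}$ is nonconstant on at most one interval. So $\phi_r$ is a combination of at most $b^d$ indicators of elementary boxes of size $b^{-|r|}|H|$, with coefficients in $[-1,1]$.

Write $\delta(J,\tau)=\sum_rZ_r$, where
$$Z_r=\sum_u\phi_r(u)\big(\mathbf 1\{\rho(u)<\tau\}-\tau\big)=\sum_u\phi_r(u\ominus\xi)\big(\mathbf 1\{\rho_0(u)<\tau\}-\tau\big).$$
Each elementary box has error at most one, so $|Z_r|\le b^d$. This proves the first bound.

If $r_j>r_j'$, then $Z_{r'}$ does not depend on the $r_j$th leading digit of $\xi_j$, while $Z_r$ averages to zero over that digit. Hence the $Z_r$ are orthogonal.

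At most $\nu=1+\tau|H|$ cells have $\rho_0<\tau$, and each is shifted to a uniformly distributed cell. For $r\ne0$ the array $\phi_r$ has sum zero, so $Z_r=0$ unless its support contains one of these shifted cells. Consequently, for all $r$,
$$\mathbb EZ_r^2\lesssim\min\{1,\nu b^{-|r|}\}\le\prod_j\min\{1,\nu b^{-r_j}\}^{1/d}.$$
Summing over $r$ gives the second bound. ∎

***Proof of Lemma 3.*** Put $c=2^{d+1}$, and write $c\theta=i+\theta'$ with $i\in[c]$ and $\theta'\in[0,1)$. On $\mathbb N_0^d$ define
$$V(X)=\lfloor c\gamma X_1\cdots X_d+\theta'\rfloor,\qquad w=\partial V.$$
Then $\overline w=V$ and $|w-c\gamma|<2^{d-1}=c/4$, so $0<w<c$. For $v\in[c]^d$, set
$$f_{\gamma,\theta}(cX+v)=\mathbf 1\{(i+v_1+\dots+v_d)\bmod c<w(X)\}.\tag{5}$$
Its average over $i$ is $w(X)/c$, and the average of this over $\theta'$ is $\gamma$. So the integral in the lemma is zero.

Write $f=f_{\gamma,\theta}$. In the cube $cX+[c]^d$, the array $f-w(X)/c$ sums to zero along every full axis-parallel line. Hence only the cube at the corner contributes to its cumulative sum, and
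$$\overline f(cX+v)=\frac1c\sum_{v'\in[c]^d}V\big(X+e(v')\big)+\sum_{v'<v}\Big(f(cX+v')-\frac{w(X)}c\Big),$$
where $e_j(v')=\mathbf 1\{v'_j<v_j\}$.

Replacing $V(X)$ by $c\gamma\prod_jX_j$ turns the first term into $\gamma\prod_j(cX_j+v_j)$. The error is therefore at most $2c^d$. Finally, the right side depends on $\theta$ only through $i$ and the $2^d$ values $V(X+e)$. Each of these values is right-continuous in $\theta'$ and jumps at most once. ∎

***Proof of Theorem 3.*** Fix a line, and let $\nu(a)=\#\{l\in[a]:l\equiv\lambda\}$. With $a_0=0$, formula (4) gives
$$\nu(a_t)\le C_t\le\nu(a_t+2).$$
For $t\ge1$ we have $a_{t+1}-a_t>\alpha b^k-1\ge2$. Since also $C_1\ge0=C_0$, the sequence $C_t$ is nondecreasing. Moreover $a_{t+1}+2-a_t\le\alpha b^k+3\le b^k$, so its increments are at most one.

By inclusion and exclusion, it suffices to bound $\sum_{y<x}(C_t(y)-\alpha t)$ for fixed $t\ge1$ and $x_j\le M_j$.

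Call a function $\psi$ on $[0,1)$ *simple* if it is a nonrandom right-continuous step function with integral zero and total variation $\lesssim1$. Such a function can be written as
$$\psi=\sum_i\epsilon_i(\mathbf 1_{[0,\tau_i)}-\tau_i),\qquad\sum_i|\epsilon_i|\lesssim1.$$
For a nonrandom box $J\subseteq H$ it follows that
$$\sum_{u\in J}\psi(\rho(u))=\sum_i\epsilon_i\,\delta(J,\tau_i).\tag{6}$$
By Lemma 2, both the absolute value and the mean square of (6) are $\lesssim\prod_j(1+q_j)\lesssim\Pi$. We show that the error is a sum of $2^d+1$ expressions of this form.

Let $\chi(\lambda)=\mathbf 1\{\lambda\equiv a_t\text{ or }a_t+1\}$. Then
$$C_t(y)-\alpha t=\varphi(\rho(u))+\chi(\lambda)\big(f_{\gamma_t,\theta}(z)-\gamma_t\big),$$
where
$$\varphi\big((\lambda+\theta)b^{-k}\big)=\#\{l\in[a_t]:l\equiv\lambda\}+\gamma_t\chi(\lambda)-\alpha t.$$

The function $\varphi$ has bounded variation and integral $(a_t+2\gamma_t)b^{-k}-\alpha t=0$, so it is simple. If $q_j=k$, a full period in direction $j$ is an elementary box of size $b^k$. On it $\lambda$ takes every value once, so $\varphi(\rho(u))$ sums to zero, and we may reduce $x_j$ modulo $b^k$. If $q_j<k$, then already $x_j\le b^{q_j}$. Thus the sum of the first term over $y<x$ has the form (6).

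For the second term, write $x_j=b^{q_j}X_j+v_j$ with $v\in H$. For $e\in\{0,1\}^d$, let $J_e$ be the box of all $u\in H$ with $\mathbf 1\{u_j<v_j\}=e_j$ for every $j$. If $u\in J_e$, then $y<x$ is equivalent to $z<X+e$. So the second term sums to $\sum_e\sum_{u\in J_e}\psi_e(\rho(u))$, where
$$\psi_e\big((\lambda+\theta)b^{-k}\big)=\chi(\lambda)\ \overline{f_{\gamma_t,\theta}-\gamma_t}\,(X+e).$$
Each $\psi_e$ consists of two rescaled copies of a function from Lemma 3 and vanishes elsewhere. It is therefore simple. ∎

***Proof of Theorem 1.*** Under (1) we have $m_*\ge1$, so $m^*\le c_1m_*$ and $G\le N\le c_1G$. Theorem 2 gives the lower bound.

For the upper bound, break ties, so that $M_j\le c_1N_j$. Cumulative errors on the original grid are also cumulative errors on the new grid. Use (3) if $n\le N/n$, and Theorem 3 otherwise. Lemma 1 completes the proof. ∎

***Proof of Corollary 2.*** (i) Apply Theorem 3 with all $M_j=\infty$. Translate the output by $-(r,\dots,r)$, and take a pointwise convergent subsequence as $r\to\infty$.

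For optimality, let $s=2$ and suppose that all errors are at most $\Theta$. A single cell shows that $\Theta\ge\alpha$, so we may assume that $\alpha$ is small. Put $M=\lceil1/\alpha\rceil$. The square $[M]^2$ contains $n'=\alpha M^2+O(\Theta)$ selected points. After rescaling to the unit square, their unnormalized star discrepancy is $O(\Theta+1)$. By Schmidt's theorem [19] it is $\gtrsim\log n'$. Hence $\Theta\gtrsim\log(1/\alpha)$.

(ii) Take $\alpha=1/L$ and $M_1=\infty$. For $t\ge1$ we have $a_{t+L}=a_t+b^k$ and $\gamma_{t+L}=\gamma_t$, so $C_{t+L}=C_t+1$. The $L$ arrays $A(t+r,y)$, $r=1,\dots,L$, therefore sum to one. They define the classes. ∎

***Proof of Lemma 4.*** Take $b^{q_j}=B^s$, extend $\rho$ periodically to $\mathbb Z^d$, and put $\varepsilon=B^{-d}$. Define
$$\Lambda=\Big\{\Big(\frac{a+\rho(y)}{\eta\varepsilon^d},\ \varepsilon y\Big):a\in\mathbb Z,\ y\in\mathbb Z^d\Big\}.$$

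The labels $y$ that belong to a unit cube with integer corners form an elementary box of size $\varepsilon^{-d}$. Their values $a+\rho(y)$ fall one in each interval $[i\varepsilon^d,(i+1)\varepsilon^d)$. A unit of time corresponds to an interval of length $\eta\varepsilon^d$, so the cube contains at most two points.

Let $R=[t,t')\times R'$, and put $\tau=\eta\varepsilon^dt$ and $\tau'=\eta\varepsilon^dt'$. A line with $\varepsilon y\in R'$ contributes $\lceil\tau'-\rho(y)\rceil-\lceil\tau-\rho(y)\rceil$ points, and
$$\lceil\tau-\rho\rceil=\tau+\mathbf 1\{\rho<\{\tau\}\}-\{\tau\}.$$
The period in space is $B$, so $R'$ meets at most $3^d$ periods. Hence $\#(\Lambda\cap R)$ equals $\eta(t'-t)\varepsilon^d\#\{y:\varepsilon y\in R'\}$ plus at most $2\cdot3^d$ terms $\pm\delta(J,\cdot)$. The main term is $\eta\operatorname{vol}R+O(\varepsilon B^d)$, and $\varepsilon B^d=1$. Lemma 2 bounds the other terms. ∎

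***Proof of Theorem 4.*** Put $\beta=\alpha m_*$, so that $\ell=\log(2+1/\beta)$. If $\beta\ge2^s$, then $2^s\le p\le m-2^s$. By (2), $A^*$ is admissible and has bounded errors. In case (i) with $m_*<10\cdot12^s$, Theorem 3 suffices. So assume that $\beta<2^s$ and $m_*\ge10\cdot12^s$.

*The input.* In case (ii), use unit cells and $p'=\alpha m-\beta$. In case (i), let $m_j^-=\min_am_j(a)$. Split each $m_j(a)$ into integer parts in $[m_j^-,2m_j^-)$, and represent each part by an interval whose length is its size divided by $m_j^-$. A cell $x$ of this refined grid contains $m_*\operatorname{vol}(x)$ observations, so $p'=0$. It suffices to bound the errors on the refined grid. In both cases $\log B\asymp\ell$.

*Errors inside a block.* Index the cells of one block by $[B]^s$. Until the last step, bars denote cumulative sums from the lower corner of this block. Put
$$U=A^*-A_0-A_1=(A^*-p)-(A_0-\beta\operatorname{vol})-(A_1-p').$$
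By (2), Lemma 4 and Step 3, we always have $|\overline U(x)|\lesssim\log^sB$, with a constant independent of $c_2$. Moreover $\mathbb E\overline U(x)^2\lesssim\Psi$, where $\Psi=\ell^{s-1}$ in case (i) and $\Psi=\ell^{2s-1}$ in case (ii).

*The moves.* For $x\in\{1,\dots,B\}^s$, let $S(x)=\{j:x_j=B\}$. Let $x^S$ be obtained from $x$ by setting the coordinates in $S$ equal to $B$.

When $S(x)\ne\emptyset$, define a box $R_x\subset\mathbb R^s$ as follows. For $j\in S(x)$, its side is the whole side of the block. For $j\notin S(x)$, its side is the last unit of length in the interval with index $x_j-1$. A move *of type $x$* is the move given by the set $S(x)$ and a point $g\in\Lambda\cap R_x$. Since $\operatorname{vol}R_x\ge B$, there are at least $\eta B-O(\log^dB)$ such moves.

For $j\notin S(x)$, the numbers $g_j$ and $g_j+1$ lie in the intervals with indices $x_j-1$ and $x_j$. So a move of type $x$ is supported in the block. Its cumulative sum at $z$ is $0$ or $1$, and equals $1$ at $z=x$. It vanishes unless $z_j=x_j$ for all $j\notin S(x)$. In particular, it can be nonzero at $z\ne x$ only if $S(z)\subsetneq S(x)$.

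Process the types in order of decreasing $|S(x)|$. At $x$, add or subtract moves of type $x$ until $\overline W(x)=\overline U(x)$. Later moves preserve this equality. The number $r(x)$ of moves required satisfies
$$r(x)\le|\overline U(x)|+\sum_{S\supsetneq S(x)}r(x^S).$$
By induction, $r(x)\lesssim\sum_S|\overline U(x^S)|\lesssim\log^sB$. Since $\eta B\ge\sqrt{c_2B}$, there are enough moves when $c_2$ is large. For every $z$ we also obtain
$$|\overline W(z)-\overline U(z)|\lesssim\sum_{S\subseteq\{1,\dots,s\}}|\overline U(z^S)|.\tag{7}$$

*Admissibility.* A pair $(g,S)$ belongs to at most one block and one type. So each term $\mathbf 1_{g+e}$ occurs in fewer than $2^s$ moves, and $|W|\le A_0$. A translate of a cell meets at most $3^s$ unit cubes, so $A_0\le2\cdot12^s$ by Lemma 4. Also $0\le A_1\le m/2+1$. Hence
$$0\le A\le4\cdot12^s+m/2+1\le m.$$

*Global errors.* We have $A-A^*=W-U$, and its cumulative sum in a block vanishes whenever $S(z)\ne\emptyset$. Consider a box anchored at the origin of the whole grid. Every block that it meets, except the one at its upper corner, is met along a full side in some direction. So only the corner block contributes to the sum of $A-A^*$ over the box. Now (2) and (7) give $\mathbb E\Delta(x)^2\lesssim\Psi$ for all $x$, and Lemma 1 completes the proof. ∎
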